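# The probability of finite-time convergence of the subgradient-based neural network for support vector machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** The subgradient-based neural network (SGNN) of Liu and Xue converges to a critical point of the support vector machine dual, in finite time if the Łojasiewicz exponent there is 0 and exponentially if it is 1/2. We ask how likely each case is. We take independent data with continuous positive class densities on a convex body, a smooth kernel of any signature, and a cost parameter that is fixed or proportional to $1/n$. Near each regular critical function of the population problem, the expected number of critical points with exponent 0 tends to $1/|\Delta|$. Here $\Delta$, assumed nonzero, is a Fredholm determinant of the kernel on the margin. The other critical points are counted as well. If the kernel is conditionally positive semidefinite on the margin, the nearby critical point is unique with probability tending to one, and its free support vectors converge to a determinantal point process in which singletons are replaced by the empty set. If moreover the population problem has no other critical function, which is automatic for positive semidefinite kernels, the probability that every trajectory converges in finite time tends to $1/\Delta$.

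## 1. Introduction

A support vector machine (SVM) with a symmetric, possibly indefinite kernel $k$ is trained on data $z_i=(x_i,y_i)$, $y_i=\pm1$, through the problem

$$\min_\alpha\ \phi(\alpha)=\tfrac12\alpha^TQ\alpha-e^T\alpha,\qquad \alpha\in\mathcal P=\Big\{\alpha\in[0,\gamma]^n:\sum_i y_i\alpha_i=0\Big\},\tag{1}$$

where $Q=(y_iy_jk(x_i,x_j))$ and $e=(1,\dots,1)^T$. The point $z_i$ is a *free support vector* if $0<\alpha_i<\gamma$.

Liu and Xue [12] solve (1) by the subgradient flow of an exact penalty function. They prove that each trajectory converges to a critical point, in finite time or exponentially according as the Łojasiewicz exponent $\vartheta^*$ there is $0$ or $1/2$. Their criterion can be checked only once the limit is known. In this paper we ask which case occurs for random data.

Exponent 0 requires all $n$ coordinates to be at their bounds, so one might expect it to disappear as $n$ grows. It need not. Under the assumptions of Section 2, its frequency near a regular population solution is governed by

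$$\frac1{|\Delta|},\qquad \Delta=\det(I+A)\ne0,$$

where $A$ is the centred integral operator of $k$ on the margin surface. For every smooth kernel, this is the limiting expected number of nearby critical points with exponent 0 (Theorem 3.1). When $A\ge0$ it is a limiting probability, and we also find the limit law of the free support vectors (Theorems 4.1 and 4.2).

Earlier work describes other features of (1). Haasdonk [4] and Lin and Lin [10] study its geometry and algorithms for indefinite kernels. Burges and Crisp [2] relate nonuniqueness of the threshold to the absence of free support vectors. Steinwart [14] studies the proportion of support vectors, which does not detect a bounded number of free ones, and Hsu, Muthukumar and Xu [5] treat high dimensions. Integrals over the margin appear in the Hessian of the linear SVM in [8]. In kernel quantile regression, the number of interpolated points measures the degrees of freedom [9].

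The closest result that we know is Knight's limit law for the observations interpolated by linear quantile regression [6], which builds on the basic solutions of Koenker and Bassett [7]. That problem is convex and finite-dimensional, and the number of interpolated points is fixed. Here the problem may be nonconvex, the kernel may have infinite rank, and the number of free points is random.

Our count uses the area formula, as in the Kac–Rice method [1], but no density of the decision function is available. We show instead that all the expected counts contain the same unknown factor, by a coupling in the spirit of Lindvall's proof of the renewal theorem [11]. Topological degree then determines that factor.

Section 2 contains the assumptions and known results. Section 3 counts critical points, and Section 4 applies the count to SGNN. Section 5 gives examples and Section 6 concludes. We use the following notation.

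- $X\subset\mathbb R^d$: a compact convex set with nonempty interior; $Z=X\times\{\pm1\}$.
- $B$: a closed ball with $X$ in its interior; $\|f\|=\sup_B|f|+\sup_B|\nabla f|$.
- $E$: the space $C^1(B)$ modulo constants, with quotient norm $\|\cdot\|_E$.
- $Kv=\int k(\cdot,x)\,dv$: the potential of a measure $v$.
- $a(z)=(1+y)/2$, $a_i=a(z_i)$, and $\lambda_n=1/(n\gamma)$.
- $c,C$: positive constants independent of $n$.

## 2. Preliminaries

**Proposition 1** ([12, Theorems 3.1 and 4.1, Propositions 4 and 5]). *Suppose that both labels occur, and choose the penalty parameter and initial state as in Theorem 3.1 of [12]. Then the trajectory of SGNN enters $\mathcal P$ in finite time, thereafter follows the projection of $e-Q\alpha$ on the tangent cone of $\mathcal P$, and converges to a critical point $\nu$. If $e-Q\nu$ is interior to the normal cone $N_{\mathcal P}(\nu)$, then $\vartheta^*=0$ and the convergence takes finite time. Otherwise $\vartheta^*=1/2$ and the convergence is exponential.*

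The substitution $\theta_i=a_i-y_i\alpha_i/\gamma$ maps $\mathcal P$ onto $H=\{\theta\in[0,1]^n:\sum\theta_i=\sum a_i\}$. Put

$$F_\theta=\frac1n\sum_i(a_i-\theta_i)k(\cdot,x_i).$$

A point is critical if and only if, for some *threshold* $b$, the function $F=F_\theta+b$ satisfies

$$\theta_i=1\ \text{ if }F(x_i)>\lambda_ny_i,\qquad \theta_i=0\ \text{ if }F(x_i)<\lambda_ny_i.\tag{2}$$

The usual decision function is $n\gamma F$. Let $S$ be the set of free support vectors. Since $\sum\theta_i$ is an integer, $|S|\ne1$, and $S=\emptyset$ exactly at the vertices.

For $m$ points, write $k_{ij}=k(x_i,x_j)$ and

$$D(z_1,\dots,z_m)=\det(k_{ij}-k_{im}-k_{mj}+k_{mm})_{i,j<m},$$

with $D=1$ for $m=1$. This is the determinant of the form $\sum t_it_jk_{ij}$ on $\{\sum t_i=0\}$. For the free set $S$, that form is the Hessian of $\phi$ on the face containing the point. Its number of negative eigenvalues is the *index*.

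A critical point is *nondegenerate* if some threshold gives $F(x_i)\ne\lambda_ny_i$ for all $i\notin S$, and either $S=\emptyset$ or $D(S)\neq0$. At such a point, $\vartheta^*=0$ if and only if $S=\emptyset$. It is a strict local minimizer if and only if its index is 0.

**Assumptions.** Throughout the paper:

- **(A1)** The $z_i$ are independent with law $\mu$, whose density $p(x,y)$ is continuous and positive on $Z$ and zero elsewhere.
- **(A2)** The kernel $k$ is symmetric and $C^\infty$ on $\mathbb R^d\times\mathbb R^d$.
- **(A3)** $\lambda_n=\lambda+O(1/n)$ for some $\lambda\ge0$.

Assumption (A3) covers both $\gamma=1/(\lambda n)$ and fixed $\gamma$.

A *population critical function* is a function $F=K((a-\theta)\mu)+b$, where $\theta:Z\to[0,1]$ satisfies $\int(a-\theta)\,d\mu=0$, equals 1 where $F(x)>\lambda y$, and equals 0 where $F(x)<\lambda y$. Fix one such function $F^*$ and put

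$$R(z)=F^*(x)-\lambda y,\qquad \Sigma=\{z\in Z:R(z)=0\}.$$

We call $F^*$ *regular* if $\nabla F^*\ne0$ on the margin $\Sigma$, the surface measure of $\Sigma$ is positive, and that of its part over $\partial X$ is zero. For $d=1$, surface measure means counting measure. Define

$$d\rho=\frac{p}{|\nabla F^*|}\,d(\text{surface})\ \text{ on }\Sigma,\qquad |\rho|=\rho(\Sigma).$$

On $L^2(\rho)$, let $K_\rho$ be the integral operator with kernel $k$, and let $J$ be the orthogonal projection onto the functions of mean zero. Set

$$A=JK_\rho J,\qquad \Delta=\det(I+A).$$

These integral operators are of trace class because $k$ is smooth. **From now on $F^*$ is regular and $\Delta\ne0$.**

**Proposition 2.** *We have $|D|\le C^mm^{m/2}$ for $m$ points over $B$, and*

$$\sum_{m\ge1}\frac1{m!}\int D\,d\rho^m=|\rho|\,\Delta.\tag{3}$$

*Proof.* The bound is Hadamard's inequality. Since $\det(k_{ij}+t)=\det(k_{ij})+tD$, Fredholm's series shows that the left side of (3) is the coefficient of $t$ in $\det(I+K_\rho+t\,1\otimes1)$. In an orthonormal basis beginning with the constant function, the last term adds $t|\rho|$ to the first diagonal entry. The cofactor of that entry is $\Delta$. ∎

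We use two further standard facts. A bounded subset of $C^q(B)$ has an $\epsilon$-net in the supremum norm of cardinality at most $\exp(C\epsilon^{-d/q})$ [16, Theorem 2.7.1]. If a compact map $T$ is differentiable at a fixed point and $I-T'$ is invertible there, the local Leray–Schauder degree of $I-T$ is $\pm1$; it equals $\operatorname{sgn}\det(I-T')$ when $T'$ has finite rank [3].

## 3. Critical points of the SVM with random data

We fix the scales

$$\kappa=\frac1{50d},\qquad \varepsilon=n^{-\kappa},\qquad \eta=n^{-1/(d+3)}.$$

All estimates are for large $n$. Auxiliary samples have sizes between $n-n^\kappa$ and $n$, and the factor $1/n$ in $F_\theta$ is kept for them.

### 3.1. Some estimates

The flow of $\nabla F^*/|\nabla F^*|^2$ gives coordinates $z(u,r)$, $|r|\le r_0$, with $R(z(u,r))=r$. Here $u$ ranges over a slightly larger piece $\Sigma'\supset\Sigma$ of the level surface. For small $r_0$ the coordinates stay over $B$ and cover $\{z\in Z:|R|\le r_0\}$. In them, $\mu$ has a bounded density $w(u,r)$. For almost every $u$ this density is continuous at $r=0$, and $d\rho=w(u,0)\,du$.

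If $\|h\|$ is small, the zero set of $R+h$ is a graph $r=-h(u)+O(\|h\|^2)$. Hence there is $\delta_1>0$ such that, for $\|h\|\le\delta_1$ and $0<t\le\delta_1$,

$$ct\le\mu(0<\pm(R+h)\le t),\qquad \mu(|R+h|\le t)\le Ct,\tag{4}$$

and

$$\int f\,\big(1_{R+h>0}-1_{R>0}\big)\,d\mu=\int fh\,d\rho+o(\|h\|).\tag{5}$$

The expansion (5) is uniform over $f$ in the family $\Phi=\{1,\ k(x,\cdot),\ \partial_{x_j}k(x,\cdot):x\in B,\ j\le d\}$.

For $F$ close to $F^*$ in $E$, (4) gives a unique representative $F^\circ$ with $\mu(F^\circ>\lambda y)=\mu(y=1)$. It satisfies $\|F^\circ-F^*\|\le2\|F-F^*\|_E$. Define

$$T(F)=K\big((a-1_{F^\circ>\lambda y})\mu\big)\in E.$$

This map is continuous and compact, and it fixes $F^*$.

**Property 1.** *There are $\delta_0\in(0,\delta_1/4)$ and $\iota\in\{\pm1\}$ such that*

$$\|F-T(F)\|_E\ge c\|F-F^*\|_E\quad\text{whenever }\|F-F^*\|_E\le\delta_0,$$

*and $I-T$ has degree $\iota$ on every ball about $F^*$ of radius at most $\delta_0$.*

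*Proof.* By (5), used first with $f=1$, the derivative at $F^*$ is $T'h=-K((Jh)\rho)$. If $h=T'h$ in $E$, then $(I+A)Jh=0$. Since $\Delta\neq0$, we get $Jh=0$ in $L^2(\rho)$, and so $h=T'h=0$ in $E$. As $T'$ is compact, $I-T'$ is invertible. Both assertions follow. ∎

Fix a sufficiently small $\delta\in(0,\delta_0/2)$. A critical point is *near $F^*$* if $\|F_\theta+b-F^*\|<\delta$ for one of its thresholds.

Call a sample *good* if

$$\Big|\frac1n\sum_i f(x_i)g(z_i)-\int fg\,d\mu\Big|\le C_0\eta$$

for all $f\in\Phi$, for $g=a$, and for all $g=1_{R+h>0}$ with $\|h\|\le\delta_1$. Here $C_0$ is a large constant. Say that a vector $\theta$ with entries in $[0,1]$ *follows* $F$ if (2) holds for every $i$ with $|F(x_i)-\lambda_ny_i|>2/n$.

**Property 2.** *A sample is good with probability at least $1-e^{-c\sqrt n}$. Suppose that the sample is good, $\|F-F^*\|_E\le\delta_0$, $\theta$ follows $F$, and $|\sum(a_i-\theta_i)|\le n^\kappa$. Then*

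$$\|F-F^\circ\|+\|F_\theta-T(F)\|_E\le C\eta.\tag{6}$$

*If also $\|F-F_\theta\|_E\le\eta$, then*

$$\|F-F^*\|\le C\eta.\tag{7}$$

*Proof.* Take $\eta$-nets of the functions $h$ and $f$, with $\exp(C\eta^{-d})$ pairs in all. Replacing $h$ by its net point $h'$ changes the indicator only on $\{|R+h'|\le\eta\}$, which has measure $O(\eta)$ by (4). Hoeffding's inequality, applied to the net and to these strips, bounds the failure probability by $\exp(C\eta^{-d}-cn\eta^2)\le e^{-c\sqrt n}$.

Write $F=F^\circ+b$. If $b>C_1\eta$, then $\theta_i=1$ wherever $F^\circ+C_1\eta/2>\lambda y$. By (4) and goodness,

$$\frac1n\sum(\theta_i-a_i)\ge(cC_1/2-2C_0)\eta,$$

which is impossible for large $C_1$. Negative $b$ is treated in the same way, so $b=O(\eta)$. Thus $\theta$ differs from $1_{F^\circ>\lambda y}$ only in a strip containing $O(n\eta)$ sample points, and goodness gives (6). Property 1 then gives (7). ∎

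The *pattern* of $\theta$ records whether each entry is 0, 1 or free.

**Property 3.** *There is a random variable $\Xi$ with $\mathbb E\,\Xi^2\le\exp(n^{o(1)})$ such that the following holds. Consider all $\theta$ that follow some $F=Kv+b$ with $\|F-F^*\|\le\delta_0$, where $v$ is a measure on $B$ of total variation at most 1. For each $m\ge0$, these vectors have at most $3^{-m}\Xi$ patterns with at least $m$ free entries.*

*Proof.* These functions $F$ are bounded in every $C^q(B)$, so they contain a $1/n$-net of cardinality $\exp(n^{o(1)})$. For a net point $G$, let $M_G$ count the indices with $|G(x_i)-\lambda_ny_i|\le3/n$. By (4), $M_G$ is binomial with bounded mean, so $\mathbb E\,81^{M_G}\le C$. Outside those indices, $G$ determines the pattern and no entry is free. Take $\Xi=\sum_G9^{M_G}$. ∎

By Cauchy–Schwarz, an event of probability $O(e^{-n^{1/3}})$ contributes $O(1/n)$ to the expectation of any variable bounded by $Cn\,\Xi\exp(n^{1/10})$. We use this to discard samples that are not good.

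### 3.2. The length of the set of thresholds

Free support vectors act on the remaining points as an external field. Accordingly, a *charge of order $m$* is a measure

$$v=\sum_{j=1}^mt_j\delta_{\xi_j},\qquad \xi_j\in B,\quad |t_j|\le1,\quad \sum t_j\in\mathbb Z,\quad m\le n^\kappa.$$

Take a sample of size $n-m$, a vector $\theta\in\{0,1\}^{n-m}$, and $F=F_\theta+Kv/n+b$. For $|\ell|\le2$, call $(\theta,b)$ *admissible at level $\ell$* if

$$\sum(a_i-\theta_i)+\sum t_j=0,\qquad \|F-F^*\|<\delta,$$

and

$$(2\theta_i-1)\big(F(x_i)-\lambda_ny_i\big)\ge-\ell/n\quad\text{for all }i.\tag{8}$$

On a good sample, admissibility implies (7). Define

$$L_v(\ell)=n\sum_\theta\operatorname{Leb}\{b:(\theta,b)\text{ is admissible}\},\qquad U_v(\ell)=\mathbb E\,L_v(\ell).$$

These are nondecreasing in $\ell$, and $L_v\le Cn\Xi$. We omit the subscript when $m=0$. The next result says that the charge is forgotten on average.

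**Proposition 3.** *Uniformly over charges with atoms in $X$ and over $|\ell|\le1$,*

$$U_v(\ell)\le(1+o(1))U(\ell+\varepsilon)+C/n,\qquad U(\ell)\le(1+o(1))U_v(\ell+\varepsilon)+C/n.$$

*Proof.* We first replace $v$ by unit atoms. Write $v$ as an integer multiple of $\delta_{\xi_1}$ plus at most $m$ terms $t(\delta_{\xi'}-\delta_\xi)$ with $0\le t\le1$. Let $\xi(s)$, $0\le s\le1$, be the segment from $\xi$ to $\xi'$, and put $M=\lceil n^{3\kappa}\rceil$. Replace each such term by

$$\sum_{l=0}^{M-1}\big(\delta_{\xi((l+t)/M)}-\delta_{\xi(l/M)}\big).$$

By Taylor's formula, this changes its potential by $O(1/M)$. We obtain a sum $\tilde v$ of $O(n^{4\kappa})$ atoms of weight $\pm1$ in $X$. It has the same mass as $v$, and $\|Kv-K\tilde v\|=O(n^{-2\kappa})$.

Next we realize these atoms by sample points. Put $h=n^{-6\kappa}$, so that $\eta=o(h)$. Within distance $h$ of any $x\in X$ there is a ball in $X$ of radius $ch$, with a label $y$, on which $yR\le-ch$. Indeed, convexity provides a ball of radius comparable to $h$. If $\lambda>0$, choose $y$ with $yF^*(x)\le0$. If $\lambda=0$, then $|F^*|+|\nabla F^*|\ge c$ on $X$, so $|F^*|\ge ch$ on a smaller ball, and we take $y=-\operatorname{sgn}F^*$ there.

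Choose such a labelled ball for each atom of $\tilde v$. Put it in list 2 if its label equals the weight of the atom, and in list 1 otherwise. By regularity there is also a fixed labelled ball on which $yR\ge c$. Pad the lists with copies of it until their lengths are $q$ and $q+m$, where $q=O(n^{4\kappa})$.

Give a point in any of these balls the weight $a-1_{R>0}$. This is $y$ on the balls of the first kind and $0$ on the padding. For any choice of one point per ball, the charge $v$ together with list 1 has the same mass as list 2, and their potentials differ by at most $\varepsilon$ in norm.

Take a common sample of size $n-m-q$. Form $\omega_1$ and $\omega_2$ by adding one point from each ball of list 1 and list 2, respectively, drawn independently from $\mu$ conditioned on that ball. Suppose that $\omega_1$ is good. By (7), every admissible pair has $\theta=1_{R>0}$ at the added points. Keep $b$ and the common entries of $\theta$, and set $\theta=1_{R>0}$ on list 2. This map is injective and changes $F$ by at most $\varepsilon/n$. Therefore

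$$L_v(\ell;\omega_1)\le L(\ell+\varepsilon;\omega_2).\tag{9}$$

If $\omega_2$ is good, the same argument gives $L(\ell;\omega_2)\le L_v(\ell+\varepsilon;\omega_1)$.

It remains to compare these samples with ordinary ones. Consider a sample of total size $N$ with added points from $B_1,\dots,B_q$. After a random permutation, its density with respect to $\mu^N$ is

$$\Gamma=\frac{\#\{\text{distinct }(i_1,\dots,i_q):z_{i_l}\in B_l\text{ for all }l\}}{N(N-1)\cdots(N-q+1)\prod_l\mu(B_l)}.$$

Since $\mu(B_l)\ge cn^{-0.12}$ and $q=O(n^{0.08})$, we always have $\Gamma\le\exp(n^{1/10})$. If $N_l$ points lie in $B_l$, the numerator is between $\prod(N_l-q)_+$ and $\prod N_l$. By Chernoff's bound, $N_l=N\mu(B_l)(1+O(n^{-1/4}))$ for all $l$, outside an event of probability $e^{-n^{1/3}}$. Outside that event, $\Gamma=1+o(1)$. The same holds for list 2. Taking expectations in (9) and in its converse proves the proposition. ∎

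An *$m$-mark at level $\ell$* of the full sample is a triple $(S,\theta,b)$ with $|S|=m$, $\theta\in H$, and $\theta_i\in\{0,1\}$ off $S$, subject to the following conditions. The function $F=F_\theta+b$ satisfies $\|F-F^*\|<\delta$, satisfies (8) off $S$, and satisfies

$$F(x_j)-\lambda_ny_j=-\ell/n,\qquad j\in S.\tag{10}$$

For $m=1$ we also require $\theta_j=1$ at the marked point.

A *test function* is a bounded symmetric measurable $\psi\ge0$ on $Z^m$ such that $\psi|D|$ is continuous. Let $e_m(\ell,\psi)$ be the expected sum of $\psi(S)$ over all $m$-marks, and put

$$I_m(\psi)=\frac1{m!}\int\psi|D|\,d\rho^m.$$

**Proposition 4.**

(i) *For $1\le m\le n^\kappa$ and $|\ell|\le1/2$,*

$$e_m(\ell,1)\le\frac{C^mm^{m/2}}{m!}\big(U(\ell+2\varepsilon)+1/n\big).$$

(ii) *For fixed $m$ and $\psi$,*

$$(I_m(\psi)-o(1))U(-2\varepsilon)-o(1)\le e_m(0,\psi)\le(I_m(\psi)+o(1))U(2\varepsilon)+o(1).$$

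(iii) *Almost surely, every $m$-mark at level 0 with $2\le m\le n^\kappa$ has $D(S)\ne0$ and $0<\theta_j<1$ for all $j\in S$.*

*Proof.* By exchangeability, take $S=\{1,\dots,m\}$ and multiply by $\binom nm$. By (10), the marked points have coordinates $z_j=z(u_j,r_j)$. Put $t_j=a_j-\theta_j$. Fix the other sample points, their entries of $\theta$, and $u_1,\dots,u_m$. The equality constraint then determines $t_m$ from $t_1,\dots,t_{m-1}$. Equations (10) become

$$r_j=-(F-F^*)(x(u_j,r_j))+(\lambda_n-\lambda)y_j-\ell/n.\tag{11}$$

The marked points contribute $O(m/n)$ to $F$. We may therefore restrict $b$ to the set where the remaining part of $F$ is within $2\delta$ of $F^*$. There the right side of (11) is a contraction of $[-r_0,r_0]^m$ in the maximum norm. Its derivative has norm at most $C(\|F-F^*\|+m/n)\le1/2$. So $r$ is a smooth function of $(t_1,\dots,t_{m-1},nb)$.

The derivatives of (10) in these parameters form the columns $(k_{jl}-k_{jm})_j/n$, $l<m$, and $(1/n)_j$. Hence

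$$\left|\det\frac{\partial r}{\partial(t_1,\dots,t_{m-1},nb)}\right|=n^{-m}|D(S)|\,\chi,\qquad \chi\le2^m.$$

Moreover $\chi=1+O(m\eta)$ whenever (7) holds. The area formula gives

$$e_m(\ell,\psi)=\binom nmn^{-m}\int du\int dt\ \mathbb E\Big[n\sum_\theta\int 1_{\rm adm}\,\psi|D|\,\chi\prod_jw(u_j,r_j)\,db\Big].\tag{12}$$

Here the expectation and the sum concern the unmarked points, and $1_{\rm adm}$ indicates admissibility at level $\ell$ for the charge $\sum t_j\delta_{x_j}$. The variables $t_1,\dots,t_{m-1}$ range over a cube of volume 1. Almost everywhere on it, exactly one $t_m\in[a_m-1,a_m]$ makes the total mass an integer. For $m=1$ there is no $t$-integral, and $t_1=a_1-1$.

The area formula also applies to any measurable subfamily of marks. The integrand vanishes where $D=0$. For $m\ge2$, the parameters with some $t_j$ at an endpoint form a null set. This proves (iii).

Unmarked samples that are not good contribute at most $C^mm^{m/2}/(m!\,n)$ to (12). On a good sample, admissibility gives (7), so $r_j=O(\eta)$. Let $\xi_j$ be the point of $X$ nearest to $x(u_j,0)$, and put $v_0=\sum t_j\delta_{\xi_j}$. This charge depends only on $u$ and $t$. Where $\prod w(u_j,r_j)>0$, its potential differs from that of the actual charge by $O(m\eta)\le\varepsilon$. Thus the pair is admissible for $v_0$ at level $\ell+\varepsilon$. Propositions 2 and 3 now give (i).

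Conversely, suppose that all $u_j\in\Sigma$, the unmarked sample is good, and the pair is admissible for $v_0$ at level $-\varepsilon$. Then (7) and (11) give $r_j=O(\eta)$, so the pair is admissible for the actual charge at level 0.

For almost every $u$, both the supremum and the infimum of $\psi|D|\prod w(u_j,r_j)$ over $|r_j|\le C\eta$ tend to its value at $r=0$. Dominated convergence and Proposition 3 give (ii). ∎

**Proposition 5.** $U(2\varepsilon)-U(-2\varepsilon)=o(1+U(0))$.

*Proof.* Take a good sample and a vertex $\theta\in H$ with $\|F_\theta-F^*\|_E<\delta$. By (7), its admissible thresholds are determined by (8) alone and form a compact interval, possibly empty. The left endpoint of a nonempty interval gives a 1-mark. Raising the level by $\varepsilon$ increases the length by at most $2\varepsilon/n$.

Put $U_j=U(j\varepsilon)$ and $j_n=\lfloor1/(2\varepsilon)\rfloor$. Proposition 4(i) yields

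$$U_{j+1}\le U_j+C\varepsilon U_{j+3}+C/n,\qquad -2\le j\le j_n-3.\tag{13}$$

Let $U^*=\max_{0\le j\le j_n}2^{-j}U_j$. For $0\le j\le j_n-2$, summing (13) gives

$$2^{-j}U_j\le U_0+8C\varepsilon U^*+o(1).$$

For the last two indices, $2^{-j}U_j=o(1)$, because $U_j\le\exp(n^{o(1)})$ and $j_n$ has order $n^\kappa$. Hence $U^*\le2U_0+o(1)$. Using (13) again,

$$U_2-U_{-2}\le4C\varepsilon U_4+o(1)=o(1+U_0).\qquad∎$$

### 3.3. The counting formula

Critical points in the relative interior of the same face are counted once. This convention affects only degenerate points. Put

$$c_m=\frac1{m!\,|\rho|\,|\Delta|}\int|D|\,d\rho^m,\qquad\text{so that}\qquad c_1=\frac1{|\Delta|}.$$

**Theorem 3.1.** *Assume (A1)–(A3). Let $F^*$ be regular with $\Delta\neq0$, and let $\delta>0$ be fixed and sufficiently small. As $n\to\infty$:*

(i) *With probability tending to one, there are critical points near $F^*$, and all of them are nondegenerate.*

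(ii) *The expected number of critical points near $F^*$ with $\vartheta^*=0$ tends to $1/|\Delta|$.*

(iii) *For $m\ge2$ and every test function $\psi$,*

$$\mathbb E\sum_{\nu\text{ near }F^*,\ |S(\nu)|=m}\psi(S(\nu))\ \longrightarrow\ \frac1{m!\,|\rho|\,|\Delta|}\int\psi|D|\,d\rho^m.$$

(iv) *The expected number of all critical points near $F^*$ tends to $\sum_{m\ge1}c_m<\infty$.*

*Proof.* By Property 3, the expected number of nearby critical points with more than $n^\kappa-2$ free entries is at most $e^{-n^\kappa}$. By Cauchy–Schwarz, the event that one exists contributes $o(1)$ to the expected count.

Almost surely, all the other nearby critical points are nondegenerate. If $|S|\ge2$, Proposition 4(iii) gives $D(S)\ne0$. It also excludes an index $i\notin S$ with $F(x_i)=\lambda_ny_i$, since that index could be added to the mark. At a vertex, the same statement excludes two such indices for one threshold, and a single one is removed by shifting the threshold.

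For $2\le m\le n^\kappa-2$, the $m$-marks at level 0 therefore correspond exactly to the nearby critical points with $m$ free entries. On a good sample, the 1-marks correspond exactly to the nearby critical vertices, through the left endpoints of their threshold intervals.

We claim that on a good sample whose nearby critical points are all nondegenerate,

$$\sum_{\nu\text{ near }F^*}(-1)^{\operatorname{index}(\nu)}=\iota.\tag{14}$$

Let $\Omega\subset E$ be the ball of radius $\delta$ about $F^*$, and let $\pi_H$ be the Euclidean projection onto $H$. For $0<\tau\le1/n$, define

$$\theta^\tau(F)=\pi_H\big((F(x_i)-\lambda_ny_i)_i/\tau\big),\qquad T_\tau(F)=F_{\theta^\tau(F)}.$$

The projection adds a common constant to the entries and truncates them to $[0,1]$. Thus $\theta^\tau(F)$ is well defined on $E$ and follows a representative of $F$. By (6), $\|T_\tau-T\|_E\le C\eta$ on $\overline\Omega$. Property 1 and homotopy invariance show that $I-T_\tau$ has degree $\iota$ on $\Omega$.

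The fixed points of $T_\tau$ in $\Omega$ correspond to the solutions $\theta\in H$ of

$$\big(F_\theta(x_i)-\lambda_ny_i-\tau\theta_i\big)_i\in N_H(\theta),\qquad F_\theta\in\Omega.$$

For $\tau=0$ the inclusion is condition (2). As $\tau\to0$, the solutions accumulate only at critical points with $F_\theta\in\overline\Omega$, and these are near $F^*$ by (7). By nondegeneracy, each such point has exactly one solution close to it for small $\tau$. That solution lies in the same face and is strictly complementary.

At the corresponding argument, $\pi_H$ is locally affine. Its linear part is the orthogonal projection $\Pi$ onto the direction space of the face. Sylvester's determinant identity gives

$$\det(I-T_\tau')=\det\Big(I+\frac1{n\tau}\Pi\,(k_{ij})\,\Pi\Big).$$

For small $\tau$ this has sign $(-1)^{\rm index}$. Adding the local degrees proves (14), and with it (i).

Propositions 4 and 5 give, for each fixed $m$,

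$$e_m(0,\psi)=U(0)I_m(\psi)+o(1+U(0)).\tag{15}$$

Apply this to $\psi=1_{D>0}$ and $\psi=1_{D<0}$, and take expectations in (14). Proposition 4(i) allows summation over $m$, because $\sum C^mm^{m/2}/m!<\infty$. By (3),

$$\iota+o(1)=U(0)\,|\rho|\,\Delta+o(1+U(0)).$$

Since $\Delta\ne0$, the nonnegative sequence $U(0)$ is bounded and tends to $1/(|\rho||\Delta|)$. Substitution in (15) proves (ii) and (iii). The same summable bound proves (iv). ∎

**Remark 1.** The indicator of index 0 is a test function, so the theorem also counts strict local minimizers. No stability of $F^*$ was assumed. Even when $F^*$ is a saddle of the population problem, the expected number of nearby strict local minimizers has a positive limit.

## 4. Calculating the probability of finite-time convergence

The condition $A\ge0$ says that $k$ is conditionally positive semidefinite on the support of $\rho$. It allows $k$ to be indefinite on $X$, and it implies $\Delta\ge1$.

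**Theorem 4.1.** *Under the assumptions of Theorem 3.1, suppose that $A\ge0$, with eigenvalues $\zeta_1,\zeta_2,\dots$. With probability tending to one there is exactly one critical point $\nu$ near $F^*$, and it is a strict local minimizer. Moreover:*

(i) $\displaystyle\mathbb P(\vartheta^*=0\text{ at }\nu)\to\frac1\Delta=\prod_j\frac1{1+\zeta_j}.$

(ii) *Let $\mathcal S$ be the determinantal point process on $(\Sigma,\rho)$ with correlation operator*

$$(I-J)+A(I+A)^{-1}.$$

*Then $S(\nu)$ converges in law to the set that equals $\mathcal S$ when $|\mathcal S|\ge2$ and is empty when $|\mathcal S|=1$. The variable $|\mathcal S|-1$ is a sum of independent Bernoulli variables with means $\zeta_j/(1+\zeta_j)$.*

*Proof.* The continuous kernel $\tilde k$ of $A$ is positive semidefinite on the support of $\rho$. Replacing $k$ by $\tilde k$ does not change the form on $\{\sum t_i=0\}$. Hence $D\ge0$ and the index is 0 there, and (3) gives $\sum c_m=1$.

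Let $N$ be the number of nearby critical points. Theorem 3.1 gives $\mathbb EN\to1$ and $\mathbb P(N\ge1)\to1$, so $\mathbb E|N-1|\to0$. The limiting expectations in that theorem are therefore limiting probabilities. This proves uniqueness, index 0 and (i). It also proves the convergence in (ii), with $\mathcal S$ defined by the densities $D/(|\rho|\Delta)$ with respect to $\rho^m/m!$, $m\ge1$.

This process is an extended $L$-ensemble in the sense of [15], and we identify it by the limiting argument used there. The $L$-ensemble with kernel $\tilde k+t$ has densities

$$\frac{\det(\tilde k_{ij})+tD}{(1+t|\rho|)\Delta}.$$

It is determinantal [13], with correlation operator

$$\frac{t|\rho|}{1+t|\rho|}(I-J)+A(I+A)^{-1}.$$

As $t\to\infty$, the laws converge in total variation and the operators converge in trace norm. Finally, (3) applied to $sk$ gives

$$\mathbb E\,s^{|\mathcal S|-1}=\prod_j\frac{1+s\zeta_j}{1+\zeta_j}.\qquad∎$$

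**Theorem 4.2.** *Under the assumptions of Theorem 3.1, suppose that $F^*$ is the only population critical function. This holds automatically if $k$ is positive semidefinite on $X$. Run SGNN as in Proposition 1.*

(i) *For any choice of initial states, the limit $\nu$ satisfies*

$$\limsup\mathbb P(\vartheta^*=0)\le\frac1{|\Delta|},\qquad \limsup\mathbb P(|S(\nu)|\ge m)\le\sum_{j\ge m}c_j\quad(m\ge2).$$

(ii) *If $A\ge0$, then*

$$\mathbb P(\text{every trajectory of SGNN converges in finite time})\ \longrightarrow\ \frac1{\det(I+A)}.$$

*Proof.* First let $k$ be positive semidefinite, and let $(F,\theta)$ be another population solution. Put $\theta^*=1_{R>0}$. Then $(\theta-\theta^*)(F-F^*)\ge0$ pointwise, whereas

$$\int(\theta-\theta^*)(F-F^*)\,d\mu=-\iint k\,(\theta-\theta^*)\otimes(\theta-\theta^*)\,d\mu^2\le0.$$

So the product vanishes almost everywhere. Since $R\ne0$ almost everywhere, $\theta=\theta^*$ almost everywhere. Thus $F-F^*$ is constant, and it is zero by (4).

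Now assume uniqueness, and realize the samples as initial segments of one sequence. Almost surely, the empirical measures converge weakly to $\mu$. Once both labels occur, (2) implies that $F(x_i)-\lambda_ny_i$ takes both a nonnegative and a nonpositive value. Hence all thresholds are bounded, and the functions $F$ of the critical points are precompact in $C^1(B)$.

Along a subsequence on which these functions converge, we may also assume that $\frac1n\sum\theta_i\delta_{z_i}$ converges weakly to $\theta\mu$, with $0\le\theta\le1$. Passing to the limit in (2) and in the equality constraint shows that the limiting function is population critical. It is therefore $F^*$. So, with probability tending to one, every critical point is near $F^*$. Markov's inequality and Theorem 3.1 give (i).

If $A\ge0$, then with probability tending to one, (1) has a single critical point $\nu$, which is nondegenerate and has index 0. If $S(\nu)=\emptyset$, every trajectory reaches $\nu$ in finite time by Proposition 1. Otherwise, start at a point of the face of $\nu$ that is close to $\nu$ and different from it. By strict complementarity, the trajectory stays in that face and solves a linear equation with a positive definite matrix. It never reaches $\nu$. Theorem 4.1(i) now gives (ii). ∎

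**Remark 2.** In the exponential case, the slowest rate on the final face is the least eigenvalue of the form $(k_{ij})_{i,j\in S}$ on $\{\sum t_i=0\}$. When $A\ge0$, Theorem 4.1(ii) gives the limit law of this rate.

**Remark 3.** For $\lambda=0$, the zero function is always population critical, with $\theta=a$, and it is not regular. Theorem 4.2 therefore concerns $\lambda>0$. Theorems 3.1 and 4.1 also apply to fixed $\gamma$.

## 5. Applications to classification problems

In both examples $X=[-1,1]^2$, and subscripts denote coordinates.

**Example 1.** Let

$$p(x,y)=\tfrac18\big(1+\tfrac34yx_1\big),\qquad k(x,x')=x_1x_1'-s\,x_2x_2',\qquad \gamma=\frac{324}{5n}.$$

Since

$$2\int_{-1}^{2/3}\tfrac14\,t\big(1+\tfrac34t\big)\,dt=\frac5{216},$$

the function $F^*=5x_1/216$ is regular and population critical, with margin $x_1=2y/3$. Here $|\rho|=162/5$, and the eigenvalues of $A$ on $x_1$ and $x_2$ are $72/5$ and $-54s/5$. Thus

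$$\Delta=\frac{77}5\Big(1-\frac{54s}5\Big).$$

For $s=0$, every trajectory converges in finite time with probability tending to $5/77$. For $s>0$ and $s\ne5/54$, the kernel is indefinite, and the expected number of nearby equilibria with exponent 0 tends to $25/(77\,|5-54s|)$.

**Example 2.** Let $p=1/8$, fix $\gamma$, and take the indefinite kernel $k(x,x')=-x_1x_1'+s\,x_2x_2'$ with $s>0$. Then $F^*=x_1/4$ is regular and population critical. Its margin is $\{x_1=0\}\times\{\pm1\}$, with $|\rho|=2$. The only nonzero eigenvalue of $A$ is $2s/3$. By Theorem 4.1, the equilibrium near $F^*$ has exponent 0 with limiting probability $3/(3+2s)$. With the remaining limiting probability, it has exactly two free support vectors.

## 6. Conclusion

Under (A1)–(A3), the critical points of the SVM dual near a regular population solution with $\Delta\neq0$ are counted by the terms of a Fredholm series, whatever the signature of the kernel. The first term counts those at which SGNN converges in finite time by the criterion of Liu and Xue. When the kernel is conditionally positive semidefinite on the margin, the normalized terms are probabilities and determine the limit law of the free support vectors. When $A$ has negative eigenvalues, we obtain exact limiting expectations and probability bounds, but we do not determine which of the nearby critical points a given trajectory selects. Nonsmooth kernels, such as the Epanechnikov kernel, are not covered.
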